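\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\drn}{{!n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\DeclareMathOperator{\gal}{Gal}
\DeclareMathOperator{\alt}{Alt}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Playing Nash Equilibria Exactly: Counters versus Stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a randomized machine with rational transition probabilities must be to play a Nash equilibrium exactly. For $n\ge4$, every $n$-player $2$-action game with rational payoffs has an equilibrium that each player can play with one counter and $\drn+1$ states, where $\drn$ is the derangement number. In some games each player needs $\drn-1$ states. With a stack in place of the counter, $O(n2^n)$ transitions suffice for every regular equilibrium, and $2^{n-1}-1$ can be necessary. We prove analogous bounds for $k$ actions. For regular equilibria of three-player games, the worst-case size is exponential in $k$ with a counter and polynomial in $k$ with a stack.
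\end{abstract}

\section{Introduction}

Orzech and Rinard~\cite{OR25} found, for every $n\ge4$, an $n$-player $2$-action game whose unique Nash equilibrium (NE) cannot be written with radicals. In~\cite{OR26} they raised the degree of the equilibrium probabilities to the derangement number $\drn$, with Galois group $S_\drn$. Their motivation is the cost of playing such a NE. They argue informally that exact sampling seems to require a polynomial that vanishes at the probability, and hence $\Omega(\drn)$ space, although the game has only $n2^n$ payoffs. They do not prove a lower bound in a model of sampling.

A finite-state machine with rational transition probabilities produces only rational distributions~\cite{KY}. In this note we add the two simplest kinds of unbounded memory, a counter and a stack. With a counter, the predicted cost $\drn$ is correct to within one state. With a stack it can be avoided.

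Let $D_{n,k}$ be the number of ways to fill $n$ blocks of $k-1$ positions with $k-1$ copies of each letter $1,\ldots,n$ so that block $i$ contains no letter $i$. Then
\[
D_{n,2}=\drn,\qquad D_{3,k}=\sum_j\binom{k-1}{j}^3\ge\frac{8^{k-1}}{k^2}.
\]
A NE is \emph{regular} if its indifference equations have an invertible Jacobian. In almost every game all NEs are regular~\cite{Har}. The machines are defined in Section~\ref{sec:def}.

\begin{proposition}\label{prop:main}
Let $n\ge3$, $k\ge2$, $(n,k)\ne(3,2)$ and $D=D_{n,k}$. The following hold for $n$-player $k$-action games with rational payoffs.
\begin{enumerate}
\item Every game has a NE in which each player's strategy is played by a counter machine with at most $(k-1)(D+1)$ states, in $O(k)$ expected steps.
\item In every regular NE, each player's strategy is played by a stack machine with at most $2k^n+1$ states and $O(nk^{n+1})$ transitions, in $O(1)$ expected steps.
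\item Some game with integer payoffs has a unique NE, fully mixed and regular, in which every player needs
\begin{enumerate}
\item at least $D-1$ states with one counter,
\item at least $D/2$ states with any number of nested counters,
\item at least $k^{n-1}-k+1$ transitions with a stack.
\end{enumerate}
\end{enumerate}
\end{proposition}

So for $k=2$, the least number of states with which counter players can play a NE of every game lies between $\drn-1$ and $\drn+1$. Yet in the game of item~3, a stack player needs only a number of transitions linear in the number of payoffs. That player neither stores nor evaluates the minimal polynomial. For three players the gap is between $2^{\Theta(k)}$ states and $O(k^4)$ transitions.

The lower bounds are unconditional. They allow any running time and transition probabilities of any bit length. Bounds (a) and (b) even allow transition probabilities written with radicals, and they apply to the games of~\cite{OR26} as they stand. What forces them is the Galois group, and high degree alone would not be enough. For example, the average of $1/\sqrt p$ over $r$ distinct primes has degree $2^r$, but Proposition~\ref{prop:coin} samples it with $3r+1$ states.

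We measure size in states and transitions. The bit lengths in item~2 are bounded after Proposition~\ref{prop:stack}. We do not know whether item~2 extends to games with no regular NE. The lower bounds do not cover two unrestricted counters, which can simulate a Turing machine.

Mossel and Peres~\cite{MP} proved that pushdown automata produce algebraic probabilities, and obtained square roots from a walk with one counter. Flajolet, Pelletier and Soria~\cite{FPS} build samplers from grammars, and Mendo~\cite{Men} builds them from series. Etessami and Yannakakis~\cite{EY} showed that termination probabilities of recursive Markov chains need not be expressible by radicals. In a different model, Asadi and Chatterjee~\cite{AC} realize every real algebraic number as the value of an absorbing game. Galois groups have given lower bounds for computation by root extraction~\cite{BDEG}. We are not aware of an earlier use of them to bound the number of states of a sampler.

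\section{Use of AI}

The results, proofs and text of this note were produced by an AI model (Claude), starting from~\cite{OR26}. They have not been checked by a human or by a proof assistant. No proof relies on a machine computation.

\section{Definitions}\label{sec:def}

\paragraph{Games and their equations:}
Put $m=k-1$. The actions are $0,\ldots,m$, and player $i$ has mixed strategy $x_i=(x_{i,0},\ldots,x_{i,m})$ and expected payoff $u_i$. For $a\in[m]$ let
\[
f_{i,a}=u_i(a,x_{-i})-u_i(0,x_{-i}).
\]
This polynomial lies in the space $V_i$ of forms that are linear in each $x_j$, $j\ne i$, and $\dim V_i=k^{n-1}$. Let $c\in\C^N$, $N=nmk^{n-1}$, list all the coefficients, and let $\sys(c)$ be the system $\{f_{i,a}=0\}$ on $(\PP^m)^n$. Every real $c$ comes from a game $\game(c)$ in which action $0$ always pays $0$. Its fully mixed NEs are the positive solutions of $\sys(c)$, with each $x_i$ scaled to have sum $1$.

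Given any NE, delete the unused actions, and suppose that player $i$ keeps $m_i+1$ of them. Eliminate one probability of each player. The indifference conditions become a square system $F(z)=0$ in $\sum m_i$ variables, the \emph{support system}. The NE is regular if the Jacobian of $F$ is invertible there.

Let $D(m_1,\ldots,m_n)$ count the words with $m_i$ copies of the letter $i$ in which the $i$-th block, of length $m_i$, avoids $i$. This is the coefficient of $\prod_i t_i^{m_i}$ in $\prod_i(\sum_{j\ne i}t_j)^{m_i}$. By the multihomogeneous B\'ezout theorem, it bounds the number of nonsingular solutions of a support system over any algebraically closed field of characteristic $0$ (see~\cite{MM}). For $c$ outside a proper algebraic subset, Bertini's theorem gives exactly $D=D(m,\ldots,m)$ solutions of $\sys(c)$. All are nonsingular, and their coordinates and the sums $\sum_ax_{i,a}$ are nonzero.

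\paragraph{Machines:}
A \emph{stack machine} has finitely many states and a finite stack alphabet. It starts in a fixed state with an empty stack. The \emph{top} is the uppermost symbol, or $\bot$ if the stack is empty. For every state and top there is a distribution over moves, with rational weights unless stated otherwise. A move either halts and outputs an action, or enters a state while pushing one symbol, popping one symbol, or leaving the stack alone. A \emph{transition} is a triple (state, top, move) of positive probability. The machine \emph{plays} $x_i$ if it outputs each $a$ with probability exactly $x_{i,a}$.

A \emph{counter machine} has one stack symbol, so it holds a nonnegative integer that it can test for zero. A machine with \emph{nested counters} has a totally ordered alphabet, and no transition pushes a symbol smaller than the top.

Fix an output action. For a top $X$, let $A_X^-$, $A_X^0$ and $A_X^Y$ be the matrices, indexed by states, of the probabilities of popping, leaving the stack alone and pushing $Y$. Let $e_X$ be the vector of probabilities of outputting the action at once. Let $G_X(q,q')$ be the probability that, from state $q$, the machine eventually pops this copy of $X$ and is then in state $q'$. Let $h_X(q)$ be the probability that it outputs the action before popping it. The output probability is an entry of $h_\bot$. The following is standard~\cite{EKM,EY}.

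\begin{lemma}\label{lem:eq}
The family $(G_X,h_X)_X$ is the least nonnegative solution of
\[
G_X=A_X^-+U_XG_X,\qquad h_X=e_X+U_Xh_X+\sum_YA_X^Yh_Y,
\]
where $U_X=A_X^0+\sum_YA_X^YG_Y$. In particular it is a semialgebraic function, defined over $\Q$, of the transition probabilities.
\end{lemma}

\paragraph{Puiseux series:}
Let $\K$ be the algebraically closed field of Puiseux series in $\eps$ over $\overline\Q$. A semialgebraic function of $\eps$ defined over the real algebraic numbers is given, for small $\eps>0$, by a series in $\K$. This identification respects the field operations. If the function is bounded, its limit at $0$ is the constant term of the series~\cite{BPR}. The group $\gal(\overline\Q/\Q)$ acts on $\K$ coefficientwise, by field automorphisms that commute with taking constant terms.

\subsection{Proof of Proposition~\ref{prop:main}}

There are four steps. The first proves item~1. We show that every irrational algebraic probability is a M\"obius image of the probability that a simple random walk reaches zero.

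\begin{proposition}[One counter suffices]\label{prop:coin}
Let $\alpha\in[0,1]$ be algebraic of degree $d$. A counter machine with at most $d+1$ states outputs $1$ with probability $\alpha$ and $0$ otherwise, whatever the initial value of the counter. Apart from clearing that value, it takes $O(1)$ expected steps.
\end{proposition}
\begin{proof}
One state suffices if $d=1$, so let $d\ge2$ and $\rho=3d$. For rationals $r$ and $\eta\ne0$ put
\[
T(t)=-\rho+\frac{\eta}{t-r},\qquad T^{-1}(z)=r+\frac{\eta}{z+\rho}.
\]
Let $r\to\alpha$ and $\eta/(\alpha-r)\to\rho+\frac12$, so that $\eta\to0$. Then $\beta=T(\alpha)$ tends to $\frac12$, and the images of the other conjugates of $\alpha$ tend to $-\rho$. The rationals $a_0=T^{-1}(0)$ and $a_1=T^{-1}(1)$ tend to $\alpha$. Taking the product over all conjugates $\alpha'$, the polynomial
\[
Q(z)=\rho^{1-d}(2-z)\prod_{\alpha'}(z-T(\alpha'))\in\Q[z]
\]
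tends to $Q_0(z)=(-1+\frac52z-z^2)(1+z/\rho)^{d-1}$.

Put $b_j=\binom{d-1}{j}\rho^{-j}$, so $b_{j+1}\le b_j/3$. The constant coefficient of $Q_0$ is $-1$, and the linear one is $\frac52-b_1\in(2,\frac52)$. For $2\le j\le d+1$ the coefficient of $z^j$ is
\[
-b_j+\tfrac52b_{j-1}-b_{j-2}\le-\tfrac16b_{j-2}<0.
\]
Also $Q_0(1)>\frac12$. We can therefore fix $r,\eta$ so that $\beta,a_0,a_1\in(0,1)$ and
\[
\frac{Q(z)}{Q'(0)}=z-\phi(z),\qquad \phi(z)=\phi_0+\sum_{j=2}^{d+1}\phi_jz^j,\qquad \phi_j\in\Q_{>0},\qquad\phi(1)<\tfrac45 .
\]
By strict convexity, $\beta$ and $2$ are the only nonnegative fixed points of $\phi$.

The states are $q_0,\ldots,q_{d-1}$ and the initial state $\mathsf{reset}$.
\begin{itemize}
\item In $\mathsf{reset}$, decrement if the counter is positive. Otherwise increment and enter $q_0$. This starts a \emph{round}.
\item In $q_l$ with $l\ge1$, increment and enter $q_{l-1}$.
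\item In $q_0$ with a positive counter, decrement with probability $\phi_0$. For each $j\ge2$, increment and enter $q_{j-2}$ with probability $\phi_j$. With the remaining probability the round \emph{fails}.
\item In $q_0$ with counter zero, the round \emph{succeeds}.
\end{itemize}
Between visits to $q_0$ within a round, the counter changes by $j-1$ with probability $\phi_j$. If $p$ is the probability of success from value $1$, then from value $j$ it is $p^j$. So $p=\phi(p)$, and $p=\beta$.

On success the machine outputs a bit with mean $a_1$. On failure, within the same move, it outputs a bit with mean $a_0$ with probability $\rho/(\rho+1)$, and otherwise enters $\mathsf{reset}$. The mean of the output is
\[
\frac{(\rho+1)\beta a_1+\rho(1-\beta)a_0}{(\rho+1)\beta+\rho(1-\beta)}=r+\frac{\eta}{\beta+\rho}=\alpha .
\]
Each visit to $q_0$ halts with probability at least $\frac15\cdot\frac67$, and causes at most $\phi(2)+1=3$ increments in expectation. Every decrement undoes an increment or part of the initial value. This gives the time bound.
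\end{proof}

\begin{proposition}[A NE of degree at most $D$]\label{prop:degree}
Every $n$-player $k$-action game with rational payoffs has a NE whose coordinates generate a number field of degree at most $D$.
\end{proposition}
\begin{proof}
First we check that $D(m_1,\ldots,m_n)\le D$ when all $m_i\le m$. Suppose the $m_i$ are not all equal and $m_1$ is the smallest. Then $M=\sum m_i\ge3m_1+1$. In a word counted by $D(m_1,\ldots,m_n)$, exactly $M-2m_1\ge m_1+1$ positions outside block $1$ hold a letter other than $1$. Choose one, move its letter to a new last position of block $1$, and write $1$ in its place. The new word is counted by $D(m_1+1,m_2,\ldots,m_n)$ and arises in at most $m_1+1$ ways. So raising $m_1$ does not decrease the count. Once all $m_i$ are equal, appending the letter $i+1$ (cyclically) to each block $i$ raises them all and is injective.

Let $u$ be the payoff vector. The games with a nonregular NE form a semialgebraic set of measure zero~\cite{Har}, which lies in a hypersurface. Choose a rational $v$ with $u+v$ outside that hypersurface. Then all NEs of $u+\eps v$ are regular for small $\eps>0$. Let $x(\eps)$ be the lexicographically least one. It is semialgebraic, so for small $\eps$ it has constant support and is a vector over $\K$.

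This vector is a nonsingular solution of a support system with coefficients in $\Q[\eps]$, and so are all its Galois images. Its orbit therefore has at most $D$ elements, and the same holds for its constant term $x(0)$. By continuity $x(0)$ is a NE of $u$.
\end{proof}

To prove item~1, take this NE and a player $i$. For $a=0,\ldots,m-1$ in turn, output $a$ with probability $x_{i,a}/(x_{i,a}+\ldots+x_{i,m})$, using Proposition~\ref{prop:coin}, and otherwise go on. Output $m$ if no stage halts, and omit stages that are never reached. Each stage has at most $D+1$ states.

\medskip

The second step is the lower bound for counters. A counter machine is a quasi-birth-death process~\cite{EWY}, and we use the classical factorization of its matrix polynomial~\cite{BLM}. We show that the output probability is determined by how at most $2s$ roots split between the two factors.

\begin{proposition}[Galois lower bound]\label{prop:galois}
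Let $\alpha$ have degree $d\ge9$ and Galois group $S_d$. Suppose a machine with $s$ states, whose transition probabilities are expressible by radicals, outputs some action with probability $\alpha$. If it has nested counters, then $s\ge d/2$. If it has one counter, then $s\ge d-1$.
\end{proposition}
\begin{proof}
Let $\Gamma\le\gal(\overline\Q/\Q)$ be the subgroup fixing all numbers expressible by radicals. The largest solvable quotient of $S_d$ has order $2$. So the action on the conjugates of $\alpha$ gives a surjection $\pi:\Gamma\to\alt_d$.

Make the machine abort with probability $\eps$ at every step. This multiplies each original transition probability by $1-\eps$. The new output probability $\alpha(\eps)$ tends to $\alpha$ by monotone convergence.

\emph{Factorization.} Fix a symbol $X$ and write
\[
G=G_X,\qquad A=A_X^-,\qquad B=A_X^0+\sum_{Y>X}A_X^YG_Y,\qquad C=A_X^X .
\]
Lemma~\ref{lem:eq} gives $G=A+BG+CG^2$, and therefore
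\[
zI-A-zB-z^2C=(I-B-CG-zC)(zI-G).
\]
Taking determinants gives $\Delta_X(z)=\psi(z)\chi(z)$, where $\chi$ is the characteristic polynomial of $G$ and $\deg\psi\le s$.

The nonnegative matrix $A+B+C$ has row sums at most $1-\eps$. Hence $\det(zI-t(A+zB+z^2C))\ne0$ for $|z|=1$ and $0\le t\le1$. By the argument principle, $\Delta_X$ has exactly $s$ zeros in the closed unit disk. The row sums of $G$ are also below $1$, so these are the zeros of $\chi$. Thus $\psi$ has no zero in the closed unit disk, and
\begin{equation}\label{eq:nonzero}
\psi(1)\ne0,\qquad\det\psi(G)\ne0 .
\end{equation}
From now on regard all entries as elements of $\K$, where \eqref{eq:nonzero} still holds. Let $\Omega_X\subseteq\K$ be the set of roots of $\Delta_X$, and let $\Lambda_X$ be the set of eigenvalues of $G$. By \eqref{eq:nonzero}, $\psi$ has no root in $\Lambda_X$. Both $\Lambda_X$ and $\Omega_X\setminus\Lambda_X$ have at most $s$ elements.

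\emph{The eigenvalues determine the output.} Suppose $\sigma\in\Gamma$ fixes $G_Y$ for all $Y>X$. Then it fixes $A,B,C$ and permutes $\Omega_X$. We claim that
\begin{equation}\label{eq:rigid}
\sigma(\Lambda_X)=\Lambda_X\quad\Longrightarrow\quad\sigma(G)=G .
\end{equation}
Indeed, $G'=\sigma(G)$ solves the same quadratic equation as $G$, so $E=G'-G$ satisfies
\[
(I-B-CG)E=CEG'.
\]
Choose a basis $v_1,\ldots,v_s$ in which $G'$ is upper triangular, with diagonal entries $\lambda_j\in\Lambda_X$. If $E$ annihilates $v_1,\ldots,v_{j-1}$, then $(I-B-CG-\lambda_jC)Ev_j=0$. Since $\psi(\lambda_j)\ne0$, we get $Ev_j=0$. Hence $E=0$, proving \eqref{eq:rigid}.

Next, the equation for $h_X$ reads
\[
(I-B-CG-C)h_X=e_X+\sum_{Y>X}A_X^Yh_Y ,
\]
and its matrix has determinant $\psi(1)\ne0$. The matrix $I-U_\bot$ in the equation for $h_\bot$ is invertible too, because $U_\bot$ has row sums at most $1-\eps$. So an element of $\Gamma$ that fixes every $G_X$ fixes $\alpha(\eps)$. It then fixes the constant term $\alpha$.

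\emph{Nested counters.} Go through the symbols from largest to smallest, and pass to the stabilizers of the points of $\Omega_X$ one at a time. By \eqref{eq:rigid}, this gives a chain of subgroups of $\Gamma$, each of index at most $2s$ in the previous one, whose last member fixes $\alpha$. The group $\alt_d$ has no proper subgroup of index less than $d$. If $2s<d$, then $\pi$ maps every member of the chain onto $\alt_d$, a contradiction.

\emph{One counter.} Drop the subscript $X$ and suppose $s\le d-2$, so $|\Omega|<2d$. The kernel of the action of $\Gamma$ on $\Omega$ fixes $\alpha$. Being normal, it fixes all conjugates of $\alpha$. So $\pi$ factors through a permutation group on $\Omega$. Let $H$ be a minimal subgroup of that group with $\pi(H)=\alt_d$.

If $H$ moves $\omega\in\Omega$, then $\pi(H_\omega)$ is proper by minimality. The length of the orbit of $\omega$ is a multiple of $[\alt_d:\pi(H_\omega)]$, so this index is below $2d$. For $d\ge9$, every proper subgroup of $\alt_d$ of index less than $\binom d2$ is a point stabilizer~\cite[Theorem 5.2A]{DM}. Hence the orbit has length $d$, and it is isomorphic as an $H$-set to the set of conjugates of $\alpha$. There is exactly one such orbit, and $H$ fixes the rest of $\Omega$.

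The part of this orbit in $\Lambda$ corresponds to a set $J$ of conjugates. Both $J$ and its complement have at most $s\le d-2$ elements, so both have at least two. Take a transposition inside $J$ and one outside $J$, such that one of them moves $\alpha$. Their product is even, so it lifts to $H$. The lift preserves $\Lambda$, so by \eqref{eq:rigid} it fixes $\alpha$. This is a contradiction.
\end{proof}

The third step proves item~2. We rescale a Newton map until its coefficients are small enough to serve as probabilities. We then evaluate it by a branching process with signs, in the manner of the von Neumann--Ulam Monte Carlo method.

\begin{proposition}[Small stack machines]\label{prop:stack}
Each strategy of a regular NE of a game with rational payoffs is played by a stack machine with at most $2k^n+1$ states and $O(nk^{n+1})$ transitions, in $O(1)$ expected steps.
\end{proposition}
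\begin{proof}
Let $F$ be the support system, $z^*\in\R^M$ the NE, and $J$ the Jacobian at $z^*$. Here $M\le nm$, and we may assume $M\ge1$. For a matrix $K$, a vector $r$ and $\delta>0$ define
\[
\Phi(w)=w-\delta^{-1}KF(r+\delta w),\qquad \Phi_j(w)=\sum_\mu\Phi_{j,\mu}\,\mu(w).
\]
Each monomial $\mu$ contains at most one variable of each player, so there are at most $k^n$ of them.

For $K=J^{-1}$ and $r=z^*$, the constant and linear terms of $\Phi$ vanish, and the terms of degree $l\ge2$ carry a factor $\delta^{l-1}$. So for a small rational $\delta$,
\begin{equation}\label{eq:small}
\sum_\mu(1+\deg\mu)\,|\Phi_{j,\mu}|<\tfrac12\qquad\text{for all }j .
\end{equation}
We may also assume that $r_j>\delta$ for all $j$, and that $\sum_j(r_j+\delta)<1$ over the variables of each player. Keeping $\delta$ fixed, replace $K$ and $r$ by rational approximations that preserve these strict inequalities and satisfy $w^*:=(z^*-r)/\delta\in[-1,1]^M$. Then $\Phi(w^*)=w^*$. By \eqref{eq:small}, $\Phi$ is a contraction of $[-1,1]^M$ in the maximum norm, so $w^*$ is its only fixed point there.

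Define recursive procedures $W_1,\ldots,W_M$ with values $\pm1$. With probability $|\Phi_{j,\mu}|$, the procedure $W_j$ calls $W_l$ once for each variable $w_l$ of $\mu$, and returns the product of the results times $\sgn\Phi_{j,\mu}$. With the remaining probability it returns a uniformly random sign. By \eqref{eq:small}, a call makes fewer than $\frac12$ direct calls on average, so the expected total number of calls is at most $2$. By independence, the vector of means of the $W_j$ is a fixed point of $\Phi$. Hence $\mathbb E W_j=w_j^*$.

Consider one player. Let $j$ range over the player's variables, let $a_j$ be the corresponding actions, and let $a_0$ be the eliminated action. The player chooses among these disjoint cases:
\begin{itemize}
\item with probability $r_j-\delta$, output $a_j$;
\item with probability $2\delta$, call $W_j$, and output $a_j$ on $+1$ and $a_0$ on $-1$;
\item with probability $1-\sum_j(r_j+\delta)$, output $a_0$.
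\end{itemize}
Action $a_j$ has probability $r_j-\delta+\delta(1+w_j^*)=z_j^*$, as required.

The machine keeps the pending calls on the stack, above a marker that records the first index $j$. Besides the initial state, its states are the pairs $(\tau,\mu)$, where $\tau$ is the product of the signs drawn so far and $\mu$ lists the calls still to be pushed. If $\mu\ne1$, it pushes one variable and removes it from $\mu$. If $\mu=1$, it pops a call and makes that call's random choice, or halts if it sees the marker. There are at most $(n+1)m$ symbols. Only the initial state and the two states $(\pm1,1)$ have more than one move per top, and they have $O(k^n)$. The bounds follow.
\end{proof}

The bit lengths are moderate too. Let the payoffs be integers, and let $R\ge k^n$ bound the payoffs, $\|J^{-1}\|$ and the reciprocals of the positive probabilities of the NE. The Taylor coefficients of $F$ at $r\in[0,1]^M$ are bounded by $R^{O(1)}$, and so are their derivatives in $r$. So $\delta$, $K$ and $r$ can be dyadic with $O(\log R)$ bits, and every transition probability has $O(n\log R)$ bits.

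\medskip

The last step constructs the game of item~3. The next proposition and the anchor argument at the end carry the method of~\cite{OR26} from $2$ actions to $k$. Let $r^1,\ldots,r^D$ be the solutions of the generic system, scaled so that every player's coordinates sum to $1$. Put
\[
P_{i,a}(c,t)=\prod_{l=1}^D(t-r^l_{i,a})\in\Q(c)[t].
\]

\begin{proposition}[Generic Galois group]\label{prop:generic}
Each $P_{i,a}$ is separable and has Galois group $S_D$ over $\Q(c)$.
\end{proposition}
\begin{proof}
Esterov's theorem~\cite[Theorem 1.5]{Est} concerns a generic square system with prescribed monomial supports. Suppose the differences within the supports generate the whole exponent lattice, and every nonempty proper subfamily of $l$ supports has differences of rank greater than $l$. Then the monodromy group on the roots in the torus is the full symmetric group.

Dehomogenize by $x_{j,0}=1$. The $m$ equations of one player share a support of rank $(n-1)m>m$. The supports of any two players generate $\Z^{nm}$. So the theorem applies, and the Galois group of the solutions is $S_D$ over $\C(c)$, hence also over $\Q(c)$.

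By $2$-transitivity, each coordinate $x_{i,a}$ is either constant or injective on the solutions. Relabeling players and actions changes $c$ by invertible linear maps and permutes the coordinates transitively. So the same alternative holds for all coordinates. Since $D>1$, all are injective.
\end{proof}

For the stack lower bound we count parameters, as in the Motzkin--Belaga bounds for polynomial evaluation~\cite[Chapter 5]{BCS}. The count is applied to minimal polynomials. Identify the monic polynomials of degree $D$ with $\C^D$, and put $\nu=k^{n-1}-m$.

\begin{proposition}[Games give many polynomials]\label{prop:many}
The image of the rational map $c\mapsto P_{i,1}(c,\cdot)$ has dimension at least $\nu$.
\end{proposition}
\begin{proof}
Take $c$ with algebraically independent entries, and use the affine coordinates $x_{j,a}$, $a\ge1$. In the inverse of the Jacobian at $r^1$, the row of the variable $x_{i,1}$ has a nonzero entry, say in the column of $f_{j,b}$. By conjugacy, the corresponding entry $\gamma_l$ at every $r^l$ is nonzero. If we move $f_{j,b}$ in the direction $g\in V_j$, then $r^l_{i,1}$ moves with velocity $-\gamma_lg(r^l)$. The roots of $P_{i,1}$ are distinct, so they are local coordinates on $\C^D$. It therefore suffices to show that the $g\in V_j$ vanishing on $Z=\{r^1,\ldots,r^D\}$ form a space of dimension at most $m$.

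Let $L_l$ be the line bundle on $(\PP^m)^n$ of degree $0$ on factor $l$ and degree $1$ on the others, so $V_l=H^0(L_l)$. As in~\cite{APS}, $Z$ is the zero scheme of a section of $\mathcal E=\bigoplus_lL_l^{\oplus m}$. It is finite and reduced, so the Koszul complex resolves its ideal sheaf $\mathcal I_Z$. Hence
\[
\dim H^0(\mathcal I_Z\otimes L_j)\le\sum_{p=1}^{nm}\dim H^{p-1}\big(\textstyle\bigwedge^p\mathcal E^\vee\otimes L_j\big).
\]
The bundle on the right is a sum of line bundles. Each has degree $d_l=\mathbf 1_{l\ne j}-(p-p_l)$ on factor $l$, for some $0\le p_l\le m$ with $\sum p_l=p$. By the K\"unneth formula, such a summand contributes only if $p-1=qm$, where $q$ is the number of negative $d_l$.

Since $p\le nm$, we have $q<n$, so some $d_l\ge0$. Then $p\le p_l+1\le m+1$, so $q\le1$. If $q=1$, then $p=m+1$, and $p_l=m$ for each of the $n-1$ indices with $d_l\ge0$. This forces $(n-1)m\le m+1$, which is the excluded case $(n,k)=(3,2)$. If $q=0$, then $p=p_j=1$. There are $m$ such summands, all trivial, and together they contribute $m$.
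\end{proof}

\begin{proposition}[Small machines give few polynomials]\label{prop:few}
There is an algebraic set $\mathcal Y\subseteq\C^D$ of dimension less than $\nu$ that contains the minimal polynomial of every degree-$D$ output probability of a stack machine with fewer than $\nu$ transitions.
\end{proposition}
\begin{proof}
Up to renaming, there are finitely many lists of $\ell<\nu$ transitions. Fix one and an output action, and let $\theta\in\R^\ell$ be the transition probabilities. By Lemma~\ref{lem:eq}, the graph of the output probability $\alpha(\theta)$ is described by the signs of finitely many $H\in\Q[\theta,t]$. For each admissible $\theta$, some $H(\theta,\cdot)$ is nonzero and vanishes at $\alpha(\theta)$. Otherwise all $t$ near $\alpha(\theta)$ would give the same signs. If $\theta$ is rational, the minimal polynomial of $\alpha(\theta)$ divides this $H(\theta,\cdot)$.

For each $H$, consider the pairs $(\theta,P)\in\C^\ell\times\C^D$ such that $H(\theta,\cdot)$ is nonzero and divisible by $P$. They form a constructible set with finite fibers over $\C^\ell$, so its projection to $\C^D$ has dimension at most $\ell$. Let $\mathcal Y$ be the Zariski closure of the union of these finitely many projections.
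\end{proof}

\begin{proposition}[A hard game with a unique NE]
There is a game as in item~3 of Proposition~\ref{prop:main}.
\end{proposition}
\begin{proof}
Start with a cyclic matching game. Player $i<n$ earns $1$ for playing the action of player $i+1$. Player $n$ earns $1$ for playing the action of player $1$ plus one, modulo $k$. All other payoffs are $0$. In a NE, let $T_i$ be the set of most probable actions of player $i$. These are best responses, so
\[
T_1\subseteq T_2\subseteq\ldots\subseteq T_n\subseteq T_1+1 .
\]
Thus every $T_i$ contains all actions, and the uniform profile is the only NE. Its support system is linear with a unique solution, so it is regular.

Let $c_0$ be the coefficient vector of this game. By compactness, all NEs of $\game(c)$ approach the uniform profile as $c\to c_0$. So for $c$ near $c_0$ they are fully mixed and solve $\sys(c)$. The implicit function theorem then gives an open set $U\ni c_0$ on which the NE is unique, fully mixed and regular.

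By Proposition~\ref{prop:generic} and Hilbert's irreducibility theorem~\cite[Section 3.3]{Ser}, there is a thin subset of $\Q^N$ outside which every $P_{i,a}(c,\cdot)$ has Galois group $S_D$ and vanishes at the $(i,a)$-coordinate of every fully mixed NE of $\game(c)$. By Propositions~\ref{prop:many} and~\ref{prop:few}, the vectors $c$ with $P_{i,1}(c,\cdot)\in\mathcal Y$ for some $i$ lie in a proper algebraic subset. Adding them keeps the set thin. The complement of a thin set is dense in $\R^N$~\cite[Section 3.5]{Ser}, so it contains some $c^*\in U$.

Scale $\game(c^*)$ to have integer payoffs, and let $x^*$ be its NE. For every $i$, the minimal polynomial of $x^*_{i,1}$ is $P_{i,1}(c^*,\cdot)$. It has Galois group $S_D$ and lies outside $\mathcal Y$. By the monotonicity shown in the proof of Proposition~\ref{prop:degree}, $D\ge\drn\ge9$ for $n\ge4$, and $D\ge D_{3,3}=10$ for $n=3$. Now Proposition~\ref{prop:galois} gives (a) and (b), and Proposition~\ref{prop:few} gives (c).
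\end{proof}

All three items of Proposition~\ref{prop:main} are now proved.

\end{document}
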